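\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,booktabs}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normq}[1]{\|#1\|^2}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Inertia beyond one: an optimal root-exponential rate for the inertial iteratively regularized extragradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
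Alves, Chen and Fukuda (2025) added inertia to the iteratively regularized extragradient method for bilevel variational inequalities, and recovered the complexity bounds of the non-inertial method. We determine how much inertia can gain when the upper level is strongly monotone. We give an explicit rule that keeps the stepsize constant and extrapolates only when the iteration counter is a perfect square, but then possibly very far. If the lower level is piecewise smooth and satisfies a local error bound, the iterates converge to the selected solution at the rate $e^{-c\sqrt{k}}$. Accuracy $\varepsilon$ then costs $O(\log^2(1/\varepsilon))$ iterations instead of about $1/\varepsilon$. This covers every monotone affine lower level over a polyhedron, with no weak sharpness or nondegeneracy assumption. The rule uses no error-bound constant, and it retains the rate $O(1/k)$ for general monotone lower levels. We also prove matching lower bounds. On one affine problem in $\R^6$, no choice of inertia, regularization and admissible stepsizes gives the rate $O(e^{-8\sqrt{k}})$, and no choice with inertia at most one gives $o(1/k^2)$.

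\medskip\noindent
2020 Mathematics Subject Classification: 90C33, 49J40, 65K15, 68Q25.
\end{abstract}

\section{Introduction}

Let $F$ and $H$ be monotone Lipschitz operators and let $X\subset\R^n$ be closed and convex. We study the bilevel variational inequality problem
\begin{align}\label{eq:prob}
\text{find } x^*\in Q \text{ such that } \inner{H(x^*)}{x-x^*}\ge0 \text{ for all } x\in Q,
\end{align}
whose feasible set
\[
Q\coloneqq\{x\in X\mid \inner{F(x)}{y-x}\ge0\text{ for all }y\in X\}
\]
consists of the solutions of a lower-level variational inequality. Samadi and Yousefian~\cite{SY} solve \eqref{eq:prob} by applying extragradient steps~\cite{Kor} to $G_k\coloneqq F+\eta_kH$, where $\eta_k$ is a small regularization parameter. Alves, Chen and Fukuda~\cite{ACF} introduced the inertial version, called IneIREG. Starting from $x_{-1}=x_0\in X$, it computes
\begin{align}\label{eq:scheme}
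\begin{aligned}
w_k&=x_k+\alpha_k(x_k-x_{k-1}),\\
y_k&=P_X\big(w_k-\lambda_kG_k(P_\Omega(w_k))\big),\qquad
x_{k+1}=P_X\big(w_k-\lambda_kG_k(y_k)\big),
\end{aligned}
\end{align}
where $\Omega\supset X$ is a closed convex set on which both operators are defined.

The analysis in \cite{ACF} takes $\alpha_k\in[0,1]$ and shows that suitably decaying inertia does no harm. For strongly monotone $H$, it gives accuracy $\varepsilon$ in $O(\varepsilon^{-1}\log(1/\varepsilon))$ iterations. As explained in \cite[Remark~4.21]{ACF}, the obstacle to a faster rate is the bias of order $\eta_k$. It forces $\eta_k$ to be of order $\varepsilon$, and each iteration then contracts only by a factor $1-O(\varepsilon)$. Yet inertia visibly helps in the experiments of \cite{ACF}. This suggests the following question.

\begin{quote}
\emph{What is the fastest rate at which \eqref{eq:scheme} can converge when the inertia is chosen freely, and does the restriction $\alpha_k\le1$ cost anything?}
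\end{quote}

We answer it for strongly monotone $H$ and piecewise smooth lower levels with a local error bound (Assumptions~\ref{as:basic} and~\ref{as:reg}). The table summarizes the answer for $\norm{x_k-x^*}$, under the usual bound on the stepsizes.

\begin{center}
\begin{tabular}{lll}
\toprule
Inertia & Attained on every such problem & Impossible on one affine problem\\
\midrule
$\limsup\alpha_k<1$ & $O(1/k)$ & $o(1/k)$\\
$\alpha_k\le1$ & $O(1/k)$ & $o(1/k^2)$\\
unrestricted & $O(e^{-c\sqrt k})$ & $O(e^{-8\sqrt k})$\\
\bottomrule
\end{tabular}
\end{center}

The gain comes from a separation of time scales. Near $Q$, the lower level acts within a bounded number of iterations, whereas the upper level needs about $1/\eta_k$ of them. Once the fast transient has died out, $x_k-x_{k-1}$ records only the slow drift. One extrapolation with $\alpha_k$ of order $1/\eta_k$ then does the work of $1/\eta_k$ iterations, and about $\log(1/\eta_k)$ ordinary iterations remove the transient that it creates.

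\medskip\noindent
{\bf Main contributions.}
\begin{enumerate}[label=(\roman*)]
\item Algorithm~\ref{alg:main}, an instance of \eqref{eq:scheme} with a constant stepsize, converges from any starting point at the rate $e^{-c\sqrt k}$ (Theorem~\ref{th:main}). The operator $H$ need not be differentiable, and neither operator need be a gradient. Without the regularity assumption, the same algorithm has the $O(1/k)$ guarantee for both dual gap functions (Theorem~\ref{th:general}).
\item The exponent $\sqrt k$ is optimal for \eqref{eq:scheme}, even among parameter sequences chosen with full knowledge of the problem (Theorem~\ref{th:lower}).
\item The threshold between polynomial and root-exponential convergence is exactly $\alpha_k\le1$. If some stepsizes may vanish, the rate $e^{-c\sqrt k}$ is attained with $\alpha_k\le\overline\alpha$ for any given $\overline\alpha>1$ (Theorem~\ref{th:bounded}). The lower bounds also allow vanishing stepsizes.
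\end{enumerate}

\noindent
{\bf Related works.}
For strongly monotone $H$, the rates in \cite{ACF,CMS,DMSS,SY} that control both levels are of order $1/k$, up to logarithms. The exception is the linear rate in \cite{SY}, which requires $Q$ to be weakly sharp of order one and $\eta_k$ to lie below a known threshold. The regularization then has no bias, and that rate is faster than ours. Weak sharpness fails whenever $Q\ne X$ and $F$ vanishes at some point of $Q$, for instance for every nontrivial monotone equation. The recent momentum method of Bo\c{t}, Chenchene, Csetnek and Hulett~\cite{BCCH} treats merely monotone and set-valued upper levels, at polynomial rates. We know of no earlier superpolynomial rate for iteratively regularized extragradient methods in the presence of bias. Note that plain extragradient converges linearly under an error bound~\cite{Tse}, but to an unspecified point of $Q$.

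Alternating many short steps with one long step is an old idea. It underlies the ravine method of Gelfand and Tsetlin~\cite{GT} and the projective integrators of Gear and Kevrekidis~\cite{GK}. See also the line search of \cite{GFB} for averaged operators and the multiscale gradient methods of \cite{KMS}. The result closest in spirit to ours is that of Davis, Drusvyatskiy and Jiang~\cite{DDJ}. They interlace short gradient steps with Polyak steps and obtain a local $O(\log^2(1/\varepsilon))$ bound for minimizing a smooth function with fourth-order growth. Our setting has no objective function and need not have a smooth ravine, so we use a piecewise linear model of the lower level instead. From \cite{ACF} we take the extragradient estimate, the inertial identity (which goes back to \cite{AA}), and the way of extracting a contraction from strong monotonicity. Proposition~\ref{pr:damp} is a perturbed form of the error-bound argument in \cite{Tse}.

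\medskip\noindent
{\bf General notation and basic definitions.}
We write $P_X$ for the projection onto $X$, $N_X$ for the normal cone, and $D_X$ for the diameter of $X$. We set $C_H\coloneqq\sup_{x\in X}\norm{H(x)}$. The dual gap functions for optimality and feasibility are
\[
\Gap(y,H,Q)\coloneqq\sup_{x\in Q}\inner{H(x)}{y-x},\qquad
\Gap(y,F,X)\coloneqq\sup_{x\in X}\inner{F(x)}{y-x}.
\]
A map between Euclidean spaces is \emph{piecewise linear} if its domain is covered by finitely many polyhedral cones, on each of which it is linear. Such maps are Lipschitz and positively homogeneous, and they are closed under sums and compositions. \emph{Piecewise affine} maps are defined likewise, with polyhedra in place of cones.

\medskip\noindent
{\bf Organization of the paper.}
Section~\ref{sec:alg} presents the algorithm and its basic inequality. Section~\ref{sec:upper} proves the rates, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:concl} concludes. Two routine proofs are given in the appendices.

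\section{The main algorithm and some preliminary results}\label{sec:alg}

The following conditions are in force throughout.

\begin{assumption}\label{as:basic}
\begin{enumerate}[label=\emph{(\alph*)}]
\item $X\subset\Omega$ are nonempty closed convex subsets of $\R^n$.
\item $F\colon\Omega\to\R^n$ is monotone and $L_F$-Lipschitz, with $L_F>0$.
\item $H\colon\Omega\to\R^n$ is $\mu$-strongly monotone and $L_H$-Lipschitz, with $0<\mu\le L_H$.
\item $Q$ is nonempty.
\end{enumerate}
\end{assumption}

The set $Q$ is then closed and convex, so \eqref{eq:prob} has a unique solution $x^*$.

\medskip
\begin{algorithm}[H]
\caption{IneIREG with inertia at the perfect squares}\label{alg:main}
\KwIn{$x_0=x_{-1}\in X$, \ $0<\lambda\le1/(2L_F)$, \ $t_0\ge32L_H/\mu$, \ $D>0$, \ $\alpha_0=0$}
\For{$k=0,1,\dots$}{
If $k\ge1$, set
\begin{equation}\label{eq:rule}
\alpha_k\coloneqq\begin{cases}
\min\left\{\dfrac{t_{k-1}}{8},\ \dfrac{D^2}{t_{k-1}^3\normq{x_k-x_{k-1}}}\right\}&\text{if }k\in\{1,4,9,\dots\},\\[3mm]
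0&\text{otherwise,}
\end{cases}
\end{equation}
with $D^2/0=+\infty$, and set $t_k\coloneqq t_{k-1}+1+\alpha_k$\;
Perform \eqref{eq:scheme} with $\lambda_k\coloneqq\lambda$ and $\eta_k\coloneqq 4/(\lambda\mu t_k)$\;
}
\end{algorithm}
\medskip

Some comments on Algorithm~\ref{alg:main} are in order.
\begin{enumerate}[label=(\roman*)]
\item The number $t_k=t_0+k+\sum_{i\le k}\alpha_i$ is a clock that counts an extrapolation as $\alpha_k$ extra iterations. The regularization follows the usual $1/t$ schedule on this clock. We bound the errors by $O(1/t_k)$, and then show that $t_k$ grows root-exponentially.
\item Any $D>0$ is allowed. The only problem constants used are $L_F$, $L_H$ and $\mu$.
\item The rule \eqref{eq:rule} resembles the adaptive rule in \cite[Remark~3.2]{ACF}. That rule keeps $\alpha_k$ below a multiple of $\eta_k$, whereas \eqref{eq:rule} keeps it below a multiple of $1/\eta_k$.
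\end{enumerate}

\subsection{Preliminary results}

Until the end of Section~\ref{sec:upper}, all sequences are generated by Algorithm~\ref{alg:main}, unless stated otherwise. Define
\[
\beta_k\coloneqq\lambda\mu\eta_k=\frac4{t_k},\qquad \gamma_k\coloneqq(1+\alpha_{k+1})\beta_k .
\]
Since $t_k\ge 32L_H/\mu\ge32$ and $\alpha_{k+1}\le t_k/8$, we have
\begin{align}\label{eq:params}
\lambda(L_F+\eta_kL_H)\le\frac58,\qquad \beta_k\le\frac18,\qquad \beta_k\le\gamma_k\le\frac58,\qquad
t_{k+1}=\Big(1+\frac{\gamma_k}4\Big)t_k\le2t_k .
\end{align}
The ergodic means are defined by
\[
\overline y_0\coloneqq x_0,\qquad \overline y_{k+1}\coloneqq(1-\gamma_k)\overline y_k+\gamma_ky_k .
\]

The first estimate is a special case of \cite[Proposition~4.2]{ACF}. Its proof is recalled in Appendix~\ref{app:eg}.

\begin{proposition}\label{pr:eg}
For all $x\in X$ and $k\ge0$,
\[
\normq{x_{k+1}-x}\le\normq{w_k-x}-\tfrac12\normq{w_k-y_k}-2\beta_k\normq{y_k-x}-2\lambda\inner{G_k(x)}{y_k-x}.
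\]
\end{proposition}

An extrapolation multiplies the progress of the preceding iteration by $1+\alpha_{k+1}$, at a cost controlled by \eqref{eq:rule}.

\begin{proposition}\label{pr:step}
For all $x\in X$ and $k\ge0$,
\[
\normq{w_{k+1}-x}\le(1-\gamma_k)\normq{w_k-x}-\frac{\gamma_k}2\normq{y_k-x}
-\frac{2\gamma_k}{\mu\eta_k}\inner{G_k(x)}{y_k-x}+\frac{\gamma_kD^2}{4t_k^2}.
\]
\end{proposition}
\begin{proof}
We have $\normq{w_k-x}\le3\normq{w_k-y_k}+\frac32\normq{y_k-x}$ and $3\beta_k\le\frac12$. Hence Proposition~\ref{pr:eg} gives
\begin{align}\label{eq:contr}
\normq{x_{k+1}-x}\le(1-\beta_k)\normq{w_k-x}-\frac{\beta_k}2\normq{y_k-x}-2\lambda\inner{G_k(x)}{y_k-x}.
\end{align}
Put $a=\alpha_{k+1}$, and apply the identity
\begin{align}\label{eq:ident}
\normq{u+a(u-u')-x}=(1+a)\normq{u-x}-a\normq{u'-x}+a(1+a)\normq{u-u'}
\end{align}
with $u=x_{k+1}$ and $u'=x_k$. If $a>0$, then $\alpha_k=0$. In all cases, therefore, $a\normq{x_k-x}=a\normq{w_k-x}$. By \eqref{eq:rule}, the last term of \eqref{eq:ident} is at most $(1+a)D^2/t_k^3=\gamma_kD^2/(4t_k^2)$. Substituting \eqref{eq:contr} completes the proof.
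\end{proof}

\section{Iteration-complexity analysis of Algorithm \ref{alg:main}}\label{sec:upper}

\subsection{Iteration-complexity for a general monotone lower level}

We first show that the long extrapolations are always safe. Recall that $t_k\ge t_0+k$.

\begin{theorem}[\bf Optimality and Feasibility]\label{th:general}
Suppose that $X$ is bounded, and let $K\coloneqq C_HD_X+\mu D_X^2/2+\mu D^2/(4t_0^2)$. For all $k\ge0$,
\[
\Gap(\overline y_k,H,Q)\le K\,\frac{t_0^2}{t_k^2},\qquad
0\le\Gap(\overline y_k,F,X)\le\big(\Gap(x_0,F,X)+2\eta_0K\big)\frac{t_0}{t_k}.
\]
\end{theorem}
\begin{proof}
For $x\in Q$, let $E_k\coloneqq\inner{H(x)}{\overline y_k-x}+\frac\mu2\normq{w_k-x}$. Multiply the inequality of Proposition~\ref{pr:step} by $\mu/2$ and use $\inner{F(x)}{y_k-x}\ge0$. This gives
\[
E_{k+1}\le(1-\gamma_k)E_k+\gamma_k\frac{\mu D^2}{8t_k^2}.
\]
Since $E_0\le K$, Lemma~\ref{lem:rec} yields $E_k\le Kt_0^2/t_k^2$.

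For $x\in X$, let $V_k\coloneqq\inner{F(x)}{\overline y_k-x}+\frac{\mu\eta_k}2\normq{w_k-x}$. Multiply the same inequality by $\mu\eta_k/2$, and use $\eta_{k+1}\le\eta_k$ and $\inner{H(x)}{x-y_k}\le C_HD_X$. This gives
\[
V_{k+1}\le(1-\gamma_k)V_k+\gamma_k\eta_kK=(1-\gamma_k)V_k+\gamma_k\frac{\eta_0t_0K}{t_k}.
\]
Since $V_0\le\Gap(x_0,F,X)+\eta_0K$, Lemma~\ref{lem:rec} bounds $V_k$ by the stated quantity. Taking suprema over $x$ proves both upper bounds. The lower bound holds because $\overline y_k\in X$.
\end{proof}

\subsection{Iteration-complexity under a local error bound}

In the rest of this section we also make the following assumption. Set $h\coloneqq H(x^*)$ and $u^*\coloneqq x^*-\lambda F(x^*)$, so that $P_X(u^*)=x^*$.

\begin{assumption}\label{as:reg}
\begin{enumerate}[label=\emph{(\alph*)}]
\item There are $\kappa,\rho>0$ such that $\dist(x,Q)\le\kappa\norm v$ whenever $x\in X$, $v\in F(x)+N_X(x)$ and $\norm{x-x^*}+\norm v\le\rho$.
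\item There are piecewise linear maps $F',P'\colon\R^n\to\R^n$ such that, as $z\to0$,
\begin{align}\label{eq:expand}
\begin{aligned}
F(x^*+z)&=F(x^*)+F'(z)+O(\normq z)\qquad(x^*+z\in X),\\
P_X(u^*+z)&=x^*+P'(z)+O(\normq z).
\end{aligned}
\end{align}
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:reg}
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{as:reg} always holds when $F$ is piecewise affine and $X$ is a polyhedron. Indeed, the inverse of $F+N_X$ is then a polyhedral multifunction. Such multifunctions are locally upper Lipschitz~\cite{Rob}, which gives (a). The remainders in (b) vanish near $z=0$. This case includes matrix games, convex quadratic programs, monotone linear complementarity problems, and the lower levels of all three experiments in \cite{ACF}.
\item Part (b) holds if each of $F$ and $P_X$ is, near the relevant point, a continuous selection of finitely many maps with Lipschitz derivatives. The directional derivative of such a map $\Phi$ is piecewise linear~\cite{Sch}. Moreover, the continuous curve $(\Phi(x+\tau z)-\Phi(x))/\tau$, $0<\tau\le1$, lies in a union of a bounded number of balls of radius $O(\normq z)$. It therefore has diameter $O(\normq z)$, which gives the remainder estimate. Thus $F$ may be any monotone map with a Lipschitz Jacobian, and $X$ any product of polyhedra and balls.
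\item Part (a) is weaker than the weak sharpness of order $\mathcal M\le2$ used in \cite{ACF,SY}. That condition gives
$\inner v{x-P_Q(x)}\ge\inner{F(P_Q(x))}{x-P_Q(x)}\ge\sigma\dist(x,Q)^{\mathcal M}$ for some $\sigma>0$.
\end{enumerate}
\end{remark}

Below, $C$ denotes a positive constant that may change from line to line. It may depend on the problem and on the input of the algorithm, but not on $k$. All maps in \eqref{eq:expand} are Lipschitz, so the remainder estimates there hold globally after enlarging the constants. We introduce the piecewise linear model
\[
\Psi(z,g)\coloneqq z-P'\big(z-\lambda F'(z)-\lambda g\big),\qquad Z\coloneqq\{z\in\R^n\mid\Psi(z,h)=0\}.
\]
The fast motion of the iterates will take them to the set $x^*+\eta_kZ$.

\begin{lemma}\label{lem:model}
Let $R>0$. There are constants $C$ and $C_R$ with the following properties.
\begin{enumerate}[label=\emph{(\alph*)}]
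\item For all $x\in X$ and $g\in\R^n$,
\[
\norm{x-P_X(x-\lambda F(x)-\lambda g)-\Psi(x-x^*,g)}\le C(\norm{x-x^*}+\norm g)^2.
\]
\item $Z$ is nonempty, and $\dist(z,Z)\le C_R\norm{\Psi(z,h)}$ whenever $\norm z\le R$.
\item For every $z\in Z$ with $\norm z\le R$ and every $\eta\in(0,\eta_0]$, there are $p\in X$ and $g\in F(p)+\eta H(p)+N_X(p)$ such that $\norm{p-x^*-\eta z}+\norm g\le C_R\eta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $z=x-x^*$ and write $x-\lambda F(x)-\lambda g=u^*+\zeta$. Then $\norm\zeta\le2\norm z+\lambda\norm g$ and $\zeta=z-\lambda F'(z)-\lambda g+O(\normq z)$. Now use the expansion of $P_X$ and the Lipschitz continuity of $P'$.

(b) Fix $\epsilon>0$. For $\tau>0$, let $x^\tau=x^*+\tau z^\tau$ solve the variational inequality on $X$ for the strongly monotone operator $x\mapsto F(x)+\tau h+\epsilon(x-x^*)$. Thus
\[
v^\tau\coloneqq-\tau(h+\epsilon z^\tau)\in F(x^\tau)+N_X(x^\tau).
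\]
Since $0\in F(x^*)+N_X(x^*)$, monotonicity gives $\epsilon\normq{z^\tau}\le-\inner h{z^\tau}$. Hence $\epsilon\norm{z^\tau}\le\norm h$ and $\norm{v^\tau}\le2\tau\norm h$, so Assumption~\ref{as:reg}(a) applies for small $\tau$. As $\inner h{P_Q(x^\tau)-x^*}\ge0$, we obtain
\[
\epsilon\normq{z^\tau}\le\frac{\inner h{x^*-x^\tau}}\tau\le\frac{\norm h\dist(x^\tau,Q)}\tau\le2\kappa\normq h .
\]
Apply (a) with $x=x^\tau$ and $g=-v^\tau$, and note that $x^\tau=P_X(x^\tau-\lambda F(x^\tau)+\lambda v^\tau)$. By homogeneity, $\Psi(z^\tau,h+\epsilon z^\tau)\to0$ as $\tau\to0$. A cluster point $z$ of $(z^\tau)$ therefore satisfies
\[
\Psi(z,h+\epsilon z)=0,\qquad \normq{\epsilon z}\le2\kappa\epsilon\normq h .
\]
Letting $\epsilon\to0$ shows that $h$ lies in the closure of $\{g\mid\Psi(z,g)=0\text{ for some }z\}$. This set is a projection of a finite union of polyhedra, so it is closed. Hence $Z\neq\emptyset$.

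The map $\Psi(\cdot,h)$ is piecewise affine. On each polyhedral piece that meets $Z$, the asserted bound follows from Hoffman's lemma~\cite{Hof}. On the part of any other piece where $\norm z\le R$, the function $\norm{\Psi(\cdot,h)}$ is bounded away from zero by compactness, and $\dist(\cdot,Z)$ is bounded.

(c) Let $\zeta=z-\lambda F'(z)-\lambda h$, so that $P'(\zeta)=z$. Then $p\coloneqq P_X(u^*+\eta\zeta)=x^*+\eta z+O(\eta^2)$. The vector
\[
\nu\coloneqq(u^*+\eta\zeta-p)/\lambda=-F(x^*)-\eta F'(z)-\eta h+O(\eta^2)
\]
belongs to $N_X(p)$. We also have $F(p)=F(x^*)+\eta F'(z)+O(\eta^2)$ and $\eta H(p)=\eta h+O(\eta^2)$. Take $g=F(p)+\eta H(p)+\nu$.
\end{proof}

We will use the pairs $(p,g)$ from part (c) through the inequality
\begin{align}\label{eq:pg}
\inner{F(p)+\eta H(p)}{y-p}\ge-\norm g\norm{y-p}\qquad\text{for all }y\in X.
\end{align}

\begin{proposition}[\bf Distance to the solution]\label{pr:track}
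For all $k\ge0$, each of the points $w_k$, $x_k$, $y_k$ and $\overline y_k$ lies within distance $C/t_k$ of $x^*$.
\end{proposition}
\begin{proof}
Fix $\bar z\in Z$, and let $(p_k,g_k)$ be given by Lemma~\ref{lem:model}(c) for $\bar z$ and $\eta_k$. Proposition~\ref{pr:step}, \eqref{eq:pg} and Young's inequality give
\[
\normq{w_{k+1}-p_k}\le(1-\gamma_k)\normq{w_k-p_k}+\frac{2\gamma_k\normq{g_k}}{\mu^2\eta_k^2}+\frac{\gamma_kD^2}{4t_k^2}
\le(1-\gamma_k)\normq{w_k-p_k}+\frac{C\gamma_k}{t_k^2}.
\]
By \eqref{eq:params}, $\eta_k-\eta_{k+1}=\gamma_k\eta_{k+1}/4$ and $\gamma_k\ge4/t_k$. Consequently,
\[
\norm{p_{k+1}-p_k}\le(\eta_k-\eta_{k+1})\norm{\bar z}+C\eta_k^2\le C\gamma_k/t_k .
\]
Combining the two estimates, we find
\begin{align*}
\normq{w_{k+1}-p_{k+1}}&\le\Big(1+\frac{\gamma_k}4\Big)\normq{w_{k+1}-p_k}+\Big(1+\frac4{\gamma_k}\Big)\normq{p_{k+1}-p_k}\\
&\le\Big(1-\frac{3\gamma_k}4\Big)\normq{w_k-p_k}+\frac{C\gamma_k}{t_k^2}.
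\end{align*}
Lemma~\ref{lem:rec} yields $\norm{w_k-p_k}\le C/t_k$. Proposition~\ref{pr:eg} and \eqref{eq:pg} then give
\[
\normq{x_{k+1}-p_k}+\tfrac12\normq{w_k-y_k}\le\normq{w_k-p_k}+\frac{\lambda^2\normq{g_k}}{2\beta_k}\le\frac C{t_k^2}.
\]
Since $\norm{p_k-x^*}\le C/t_k$ and $t_{k+1}\le2t_k$, the claim follows for $w_k$, $x_k$ and $y_k$. Finally, apply Lemma~\ref{lem:rec} to $\norm{\overline y_{k+1}-x^*}\le(1-\gamma_k)\norm{\overline y_k-x^*}+C\gamma_k/t_k$.
\end{proof}

\begin{remark}\label{rem:noinertia}
So far we have used only that $\alpha_k$ lies between zero and the value in \eqref{eq:rule}. In particular, the choice $\alpha_k\equiv0$ gives $\norm{x_k-x^*}=O(1/k)$.
\end{remark}

We next show that, between extrapolations, the displacement falls to order $\eta_k^2$ at a linear rate that does not depend on $\eta_k$.

\begin{proposition}[\bf Decay of the transient]\label{pr:damp}
Let $d_k\coloneqq\dist(x_k,x^*+\eta_kZ)$. There is $q\in(0,1)$ such that:
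\begin{enumerate}[label=\emph{(\alph*)}]
\item if $\alpha_k=0$, then $\norm{x_{k+1}-x_k}\le C(d_k+\eta_k^2)$;
\item if $\alpha_k=\alpha_{k+1}=0$, then $d_{k+1}\le q\,d_k+C\eta_k^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $z_k\coloneqq(x_k-x^*)/\eta_k$ and let $\hat z_k$ be a point of $Z$ nearest to $z_k$, so that $d_k=\eta_k\norm{z_k-\hat z_k}$. Both sequences are bounded, by Proposition~\ref{pr:track}.

Suppose that $\alpha_k=0$. Then $w_k=P_\Omega(w_k)=x_k$. Since $H(x_k)=h+O(\eta_k)$, Lemma~\ref{lem:model}(a) with $g=\eta_kH(x_k)$ gives
\[
x_k-y_k=\eta_k\Psi(z_k,h)+O(\eta_k^2).
\]
By the Lipschitz continuity of $\Psi$ and Lemma~\ref{lem:model}(b), there is $C_1\ge1$ such that
\begin{align}\label{eq:twosided}
\norm{x_k-y_k}\le C_1(d_k+\eta_k^2),\qquad d_k\le C_1(\norm{x_k-y_k}+\eta_k^2).
\end{align}
Nonexpansiveness of $P_X$ and \eqref{eq:params} give $\norm{x_{k+1}-y_k}\le\norm{x_k-y_k}$. This proves (a).

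For (b), take $(p,g)$ from Lemma~\ref{lem:model}(c) for $\hat z_k$ and $\eta_k$. Then $\norm{x_k-p}\le d_k+C\eta_k^2$. By \eqref{eq:twosided},
\[
\norm{y_k-p}\le C(d_k+\eta_k^2),\qquad \normq{x_k-y_k}\ge d_k^2/(2C_1^2)-\eta_k^4 .
\]
Let $q\coloneqq(1-1/(4C_1^2))^{1/2}$. Proposition~\ref{pr:eg} and \eqref{eq:pg} give
\begin{align*}
\normq{x_{k+1}-p}&\le\normq{x_k-p}-\tfrac12\normq{x_k-y_k}+2\lambda\norm g\norm{y_k-p}\\
&\le q^2d_k^2+C\eta_k^2d_k+C\eta_k^4 .
\end{align*}
Hence $\norm{x_{k+1}-p}\le qd_k+C\eta_k^2$. Since $\alpha_{k+1}=0$, we have $\eta_k-\eta_{k+1}\le C\eta_k^2$, so $p$ lies within $C\eta_k^2$ of $x^*+\eta_{k+1}\hat z_k$. This proves (b).
\end{proof}

\begin{theorem}[\bf Root-exponential convergence]\label{th:main}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:reg} hold. There are $C,c>0$ such that, for all $k\ge0$,
\[
\norm{x_k-x^*}+\norm{\overline y_k-x^*}\le Ce^{-c\sqrt k}.
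\]
If $X$ is bounded, the same bound holds for $|\Gap(\overline y_k,H,Q)|+\Gap(\overline y_k,F,X)$. Each of these quantities is thus at most $\varepsilon$ after $O(\log^2(1/\varepsilon))$ iterations.
\end{theorem}
\begin{proof}
For $j\ge1$, put $\tau_j\coloneqq t_{j^2}$ and $m\coloneqq j^2+2j$. We have $\alpha_k=0$ for $j^2<k\le m$. Since $\tau_j\ge32+j^2\ge2j$, it follows that $\tau_j\le t_k\le2\tau_j$ for these $k$. Proposition~\ref{pr:track} gives $d_{j^2+1}\le C/\tau_j$. Apply Proposition~\ref{pr:damp}(b) for $j^2<k<m$, and then Proposition~\ref{pr:damp}(a) for $k=m$. We obtain a constant $C_2$, independent of $j$, such that
\[
\norm{x_{m+1}-x_m}\le C_2\Big(\frac{q^{2j}}{\tau_j}+\frac1{\tau_j^2}\Big).
\]

Suppose that $\tau_j\le q^{-2j}$. Then the right-hand side is at most $2C_2/\tau_j^2$. Since $m+1=(j+1)^2$, the rule \eqref{eq:rule} gives
\[
\alpha_{m+1}\ge c_0\tau_j,\qquad\text{where } c_0\coloneqq\min\Big\{\frac18,\frac{D^2}{32C_2^2}\Big\}.
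\]
For every $j$, therefore, either $\tau_{j+1}\ge(1+c_0)\tau_j$ or $\tau_{j+1}\ge\tau_j>q^{-2j}$. By induction, $\tau_j\ge\varrho^{\,j-1}$ with $\varrho\coloneqq\min\{1+c_0,q^{-2}\}>1$. Thus $t_k\ge\varrho^{\sqrt k-2}$ for all $k$.

The claims now follow from Proposition~\ref{pr:track}, Theorem~\ref{th:general} and the inequality $\Gap(\overline y_k,H,Q)\ge-\norm h\norm{\overline y_k-x^*}$.
\end{proof}

\subsection{Iteration-complexity with bounded inertia}

A long extrapolation can be spread over logarithmically many iterations, provided that the inertia may exceed one.

\begin{theorem}\label{th:bounded}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:reg} hold, and let $\overline\alpha>1$. There is an explicit choice of $\alpha_k\in[0,\overline\alpha]$, $\lambda_k\in\{0,\lambda\}$ and nonincreasing $\eta_k>0$ for which \eqref{eq:scheme} satisfies $\norm{x_k-x^*}\le Ce^{-c\sqrt k}$ for some $C,c>0$ and all $k$.
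\end{theorem}
\begin{proof}
We modify Algorithm~\ref{alg:main} whenever \eqref{eq:rule} returns $\alpha_k>\overline\alpha$. Let $\ell\coloneqq\lceil\log\alpha_k/\log\overline\alpha\,\rceil$, and choose $a\in(0,\overline\alpha]$ with $a+a^2+\dots+a^\ell=\alpha_k$. Replace iteration $k$ by $\ell$ iterations with inertia $a$ and regularization $\eta_k$. The first $\ell-1$ have stepsize zero, and the last has stepsize $\lambda$. For now, we keep the index $k$ for the whole group.

With $u_{-1}=x_{k-1}$ and $u_0=x_k$, the group computes $u_{i+1}=P_X(u_i+a(u_i-u_{i-1}))$ for $0\le i<\ell-1$. It then takes the extragradient step from $u_\ell\coloneqq u_{\ell-1}+a(u_{\ell-1}-u_{\ell-2})$ instead of $w_k$. We claim that
\begin{align}\label{eq:closer}
\norm{u_\ell-x}\le\norm{w_k-x}\qquad\text{for all }x\in X.
\end{align}
Indeed, $\norm{u_i-u_{i-1}}\le a^i\norm{x_k-x_{k-1}}$ by nonexpansiveness. By \eqref{eq:ident}, the numbers $\varphi_i\coloneqq\normq{u_i-x}$ satisfy
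\[
\varphi_{i+1}-\varphi_i\le a(\varphi_i-\varphi_{i-1})+a(1+a)a^{2i}\normq{x_k-x_{k-1}}\qquad(0\le i<\ell).
\]
The sequence computed without projections satisfies this with equality and ends at $w_k$. Comparing the increments by induction and summing them proves \eqref{eq:closer}.

By \eqref{eq:closer}, Proposition~\ref{pr:step} remains valid with $u_\ell$ in place of $w_k$. The proof of Proposition~\ref{pr:eg} works for an arbitrary starting point, and the later arguments use the extrapolations only through Proposition~\ref{pr:step}. So the proof of Theorem~\ref{th:main} applies to the modified method. The intermediate iterates $u_i$ lie within $\alpha_k\norm{x_k-x_{k-1}}\le D/t_{k-1}$ of $x_k$, so they satisfy the same estimate.

It remains to count iterations. The clock increases by one at nonsquares and at most doubles at squares, so $t_k\le2^{\sqrt k}(t_0+k)$. Each of the at most $\sqrt k$ enlarged groups up to index $k$ thus has $O(\sqrt k)$ iterations. Renumbering therefore changes only $C$ and $c$.
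\end{proof}

\section{Lower bounds for arbitrary parameters}\label{sec:lower}

Identify $\R^6$ with $\C\times\C\times\R\times\R$ and write $x=(s,f,r,u)$. Let $\omega\coloneqq\frac14e^{-\mathrm i\pi/4}$, $X=\Omega=\R^6$, and
\begin{align}\label{eq:example}
F(x)\coloneqq\Big(0,\ \omega f,\ \frac r4,\ u\Big),\qquad
H(x)\coloneqq\Big(\omega s,\ \omega f,\ \frac{r+1}4,\ u\Big).
\end{align}
Assumptions~\ref{as:basic} and~\ref{as:reg} hold, with $L_F=L_H=1$, $\mu=\sqrt2/8$, $Q=\C\times\{0\}$ and $x^*=0$. The coordinate $s$ is a slow spiral along $Q$, the coordinate $f$ is a fast spiral, and $r$ carries the bias. The last coordinate serves only to make the Lipschitz constants exact.

\begin{theorem}[\bf Lower bounds]\label{th:lower}
Apply \eqref{eq:scheme} to \eqref{eq:example} from $x_0=(1,1,0,0)$, with arbitrary sequences $\alpha_k,\lambda_k,\eta_k\ge0$ such that $\lambda_k(L_F+\eta_kL_H)\le1$.
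\begin{enumerate}[label=\emph{(\alph*)}]
\item If $\limsup_k\alpha_k<1$, then $\limsup_k k\norm{x_k-x^*}>0$.
\item If $\alpha_k\le1$ for all large $k$, then $\limsup_k k^2\norm{x_k-x^*}>0$.
\item In every case, $\limsup_k e^{8\sqrt k}\norm{x_k-x^*}=\infty$.
\end{enumerate}
\end{theorem}

The proof rests on three facts. Extrapolation alone cannot reach the center of a spiral, so each fixed reduction of $|s|$ requires a fixed amount of steering by $H$. When the bias is below $\varepsilon$, this steering amplifies $f$ by about $1/\varepsilon$. Finally, $|f|$ can fall by only a constant factor per iteration.

\subsection{Preliminary results}

Put $b_k\coloneqq\lambda_k(1+\eta_k)$ and $c_k\coloneqq\lambda_k\eta_k$, so that $0\le c_k\le b_k\le1$. For a scalar sequence $(v_k)$, write $\Delta v_k\coloneqq v_k-v_{k-1}$. Let $T(z)\coloneqq1-z+z^2$. For $|z|\le1/4$,
\begin{align}\label{eq:T}
|T(z)|\ge\frac{11}{16},\qquad\Big|\frac{1-z}{T(z)}-1\Big|=\frac{|z|^2}{|T(z)|}\le\frac1{11}.
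\end{align}
Suppose that $\lambda_kG_k$ acts on a coordinate as $v\mapsto zv+g$, and let $w=v_k+\alpha_k\Delta v_k$. Then \eqref{eq:scheme} gives $v_{k+1}=w-(1-z)(zw+g)$. Hence $zv_{k+1}+g=T(z)(zw+g)$, and
\begin{align}\label{eq:scalar}
\Delta v_{k+1}=\alpha_k\Delta v_k-\frac{1-z}{T(z)}(zv_{k+1}+g).
\end{align}
For the coordinate $r$ we have $z=b_k/4$ and $g=c_k/4$, so
\begin{align}\label{eq:r}
\Delta r_{k+1}=\alpha_k\Delta r_k-\chi_k(c_k+b_kr_{k+1}),\qquad \tfrac15\le\chi_k\le\tfrac14 .
\end{align}
For the spirals we have $g=0$ and $z=z_k\coloneqq a_k\omega$, where $(v_k,a_k)$ stands for $(s_k,c_k)$ or $(f_k,b_k)$. Set $\sigma_k\coloneqq-z_k(1-z_k)/T(z_k)$. Then
\begin{align}\label{eq:spiral}
v_{k+1}=T(z_k)(v_k+\alpha_k\Delta v_k),\qquad
\Delta v_{k+1}=T(z_k)(\alpha_k\Delta v_k+\sigma_kv_k).
\end{align}
By \eqref{eq:T}, $a_k/5\le|\sigma_k|\le a_k/3$, and $\arg\sigma_k\in[2\pi/3,5\pi/6]$ whenever $\sigma_k\ne0$.

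Consider the convex cone $S\coloneqq\{\rho e^{\mathrm i\phi}\mid\rho\ge0,\ 0\le\phi\le5\pi/6\}$. Projecting onto its bisector and using $\cos(5\pi/12)>1/4$, we see that
\begin{align}\label{eq:sector}
|\xi+\xi'|\ge\tfrac14(|\xi|+|\xi'|)\qquad\text{for all }\xi,\xi'\in S.
\end{align}

\begin{lemma}\label{lem:sector}
For both spirals and all $k\ge0$, we have $v_k\ne0$, $\Delta v_k/v_k\in S$, and
\[
|v_{k+1}|\ge\tfrac16\big(|v_k|+\alpha_k|\Delta v_k|\big),\qquad
|\Delta v_{k+1}|\ge\tfrac16\big(\alpha_k|\Delta v_k|+\tfrac15a_k|v_k|\big).
\]
\end{lemma}
\begin{proof}
We have $v_0=1$ and $\Delta v_0=0$. Suppose that $v_k\ne0$ and $\Delta v_k/v_k\in S$, and put $\xi\coloneqq\alpha_k\Delta v_k/v_k\in S$. The two inequalities follow from \eqref{eq:T}, \eqref{eq:spiral} and \eqref{eq:sector}, since $11/64>1/6$. In particular, $v_{k+1}\ne0$.

The ratio $\Delta v_{k+1}/v_{k+1}=(\xi+\sigma_k)/(1+\xi)$ is a quotient of elements of $S$. It is therefore zero or has argument in $[-5\pi/6,5\pi/6]$. Its imaginary part has the sign of
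\[
\im\xi+\im\sigma_k+\im(\sigma_k\bar\xi).
\]
If $\xi=0$ or $\arg\xi\le\pi/2$, all three terms are nonnegative. Otherwise $\im\xi\ge|\xi|/2\ge|\sigma_k\bar\xi|$, and the sum is again nonnegative. So the ratio lies in $S$.
\end{proof}

Let $A_{i,l}\coloneqq\alpha_{i+1}\cdots\alpha_l$, with $A_{i,i}=1$. Summing a recursion of the form $\Delta v_{k+1}=\alpha_k\Delta v_k+\psi_k$ gives, for $m\le m'$,
\begin{align}\label{eq:vc}
v_{m'}=v_m+\Delta v_m\sum_{m\le l<m'}A_{m-1,l}+\sum_{m\le i\le l<m'}\psi_iA_{i,l}.
\end{align}
This leads us to define
\[
W_c(m,m')\coloneqq\sum_{m\le i\le l<m'}c_iA_{i,l},\qquad
W_b(m,m')\coloneqq\sum_{m\le i\le l<m'}b_iA_{i,l}\ \ge\ W_c(m,m').
\]
The quantity $W_c$ measures the steering by $H$, including its amplification by inertia.

\begin{lemma}\label{lem:slow}
If $W_c(m,m')\le1/3$, then $|s_{m'}|\ge|s_m|/8$.
\end{lemma}
\begin{proof}
By \eqref{eq:scalar}, formula \eqref{eq:vc} holds for $(s_k)$ with $\psi_i=\sigma_is_{i+1}$, where $|\sigma_i|\le c_i/3$. Let
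\[
M\coloneqq\max_{m\le k\le m'}|s_k|,\qquad N\coloneqq|s_m|+|\Delta s_m|\sum_{m\le l<m'}A_{m-1,l}.
\]
Applying \eqref{eq:vc} with every endpoint up to $m'$ gives $M\le N+M/9$, that is, $M/9\le N/8$. By Lemma~\ref{lem:sector} and \eqref{eq:sector}, the sum of the first two terms on the right of \eqref{eq:vc} has modulus at least $N/4$. Hence $|s_{m'}|\ge N/4-M/9\ge N/8\ge|s_m|/8$.
\end{proof}

\begin{lemma}\label{lem:fast}
Let $m<\hat m<m'$ satisfy $W_c(m,\hat m)>1/3$ and $W_c(\hat m,m')>1/3$. If $\varepsilon>0$ and $|r_k|\le\varepsilon$ for $m\le k\le m'$, then
\[
|f_{m'}|\ge\frac{30^{-(m'-m)}}{975\,\varepsilon}\,|f_m|.
\]
\end{lemma}
\begin{proof}
Put $\ell\coloneqq m'-m$ and $W\coloneqq W_b(m,m')>1/3$. We first show that $W$ is large. There are indices $m\le i_0\le l_0<\hat m$ with $c_{i_0}A_{i_0,l_0}\ge1/(3\ell^2)$. For $l>l_0$, it follows that
\[
A_{l_0,l}=A_{i_0,l}/A_{i_0,l_0}\le3\ell^2b_{i_0}A_{i_0,l}.
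\]
Hence $\sum_{l_0<l<m'}A_{l_0,l}\le3\ell^2W$. Apply \eqref{eq:vc} to \eqref{eq:r} between $l_0+1$ and $m'$, and isolate the terms containing $c_i$. As $|\Delta r_{l_0+1}|\le2\varepsilon$ and $l_0+1\le\hat m$, we get
\[
\frac1{15}<\frac15W_c(l_0+1,m')\le2\varepsilon+6\ell^2\varepsilon W+\frac{\varepsilon W}4\le13\ell^2\varepsilon W .
\]
Thus $W\ge1/(195\,\ell^2\varepsilon)$.

Next we claim that, for all $m\le i\le l<m'$,
\begin{align}\label{eq:path}
|f_{m'}|\ge6^{-\ell}\,\tfrac15b_iA_{i,l}\,|f_m|.
\end{align}
For $i=l$, this follows from $|f_{k+1}|\ge|f_k|/6$ and $b_i\le1$. For $i<l$, chain the following consequences of Lemma~\ref{lem:sector}:
\begin{gather*}
|f_{k+1}|\ge\tfrac16|f_k|\quad(k<i\text{ or }k>l),\qquad |\Delta f_{i+1}|\ge\tfrac1{30}b_i|f_i|,\\
|\Delta f_{k+1}|\ge\tfrac16\alpha_k|\Delta f_k|\quad(i<k<l),\qquad |f_{l+1}|\ge\tfrac16\alpha_l|\Delta f_l|.
\end{gather*}
This proves \eqref{eq:path}. Some pair $(i,l)$ satisfies $b_iA_{i,l}\ge W/\ell^2$. Therefore $|f_{m'}|\ge6^{-\ell}|f_m|/(975\,\ell^4\varepsilon)$, and the lemma follows from $\ell^4\le5^\ell$.
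\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

\begin{proof}[Proof of \emph{(a)} and \emph{(b)}]
In both cases $\alpha_k\le1$ for large $k$, and \eqref{eq:r} gives
\[
c_k\le10\big(|r_{k-1}|+|r_k|+|r_{k+1}|\big).
\]
If (a) fails, then $c_k=o(1/k)$, and $\alpha_k\le\overline\alpha$ for some $\overline\alpha<1$ and all large $k$. For large $m$, we then have $W_c(m,8m)\le(1-\overline\alpha)^{-1}\sum_{m\le i<8m}c_i$, which tends to zero. If (b) fails, then $c_k=o(1/k^2)$, and $W_c(m,8m)\le7m\sum_{m\le i<8m}c_i$ also tends to zero.

In either case, Lemma~\ref{lem:slow} gives $8m|s_{8m}|\ge m|s_m|>0$ for all large $m$. So $k|s_k|$ does not tend to zero, which is a contradiction.
\end{proof}

\begin{proof}[Proof of \emph{(c)}]
Suppose that $\norm{x_k}\le Ce^{-8\sqrt k}$ for all $k$. Let $k_0=0$, and let $k_{j+1}$ be the least integer $m'>k_j$ with $W_c(k_j,m')>1/3$. It exists by Lemma~\ref{lem:slow}, because $s_{k_j}\ne0$ and $s_k\to0$. By minimality and Lemmas~\ref{lem:sector} and~\ref{lem:slow},
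\[
|s_{k_{j+1}}|\ge\tfrac16|s_{k_{j+1}-1}|\ge\tfrac1{48}|s_{k_j}|.
\]
Put $K_j\coloneqq k_{2j}$. Then $48^{-2j}\le Ce^{-8\sqrt{K_j}}$. As $\log48<4$, this gives
\begin{align}\label{eq:Kupper}
\sqrt{K_j}\le j+O(1).
\end{align}

Now apply Lemma~\ref{lem:fast} to $k_{2j}<k_{2j+1}<k_{2j+2}$ with $\varepsilon=Ce^{-8\sqrt{K_j}}$, and multiply the resulting inequalities over $0\le j<J$. Since $f_0=1$ and $(f_k)$ is bounded, we obtain
\[
8\Sigma_J\le K_J\log30+O(J),\qquad\text{where }\Sigma_J\coloneqq\sum_{j<J}\sqrt{K_j}.
\]
We have $K_j\ge2j$, so $J=o(\Sigma_J)$. Since $8/\log30>9/4$, it follows that
\[
\Sigma_{J+1}-\Sigma_J=\sqrt{K_J}\ge\tfrac32\sqrt{\Sigma_J}\qquad\text{for all large }J.
\]
As $\Sigma_J\to\infty$, this implies $\liminf_J\big(\sqrt{\Sigma_{J+1}}-\sqrt{\Sigma_J}\big)\ge3/4$. Consequently,
\[
\sqrt{K_J}\ge\tfrac32\sqrt{\Sigma_J}\ge\big(\tfrac98-o(1)\big)J,
\]
which contradicts \eqref{eq:Kupper}.
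\end{proof}

\begin{remark}
Theorem~\ref{th:lower} places no condition on how the parameters are generated, so it covers all adaptive rules. It concerns the convergence rate of the sequence $(x_k)$ produced by \eqref{eq:scheme}. It is not a lower bound for other methods, such as cutting-plane methods or methods that exploit the matrix of an affine operator.
\end{remark}

\section{Conclusions}\label{sec:concl}

For a strongly monotone upper level and a piecewise smooth lower level with a local error bound, inertia improves the rate of the iteratively regularized extragradient method from $1/k$ to $e^{-\Theta(\sqrt k)}$. The exponent $\sqrt k$ is the best that the scheme permits, and reaching it requires inertial parameters larger than one.

The constant $c$ in Theorem~\ref{th:main} depends on the problem, in particular through a Hoffman constant of the local model, and we have not optimized it. Our analysis assumes exact arithmetic, and we report no numerical experiments. Since long extrapolations amplify rounding errors, a finite-precision study would be useful. We also leave open the exact rate under the restriction $\alpha_k\le1$, which lies between $1/k$ and $1/k^2$, and the case of a merely monotone upper level.

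\appendix

\section{Auxiliary results}

\begin{lemma}\label{lem:rec}
Let $(\gamma_k)$ and $(t_k)$ satisfy \eqref{eq:params}, and let $p\in\{1,2\}$, $p/4<\theta\le1$ and $B\ge0$. If a real sequence satisfies $E_{k+1}\le(1-\theta\gamma_k)E_k+\gamma_kB/t_k^p$ for all $k\ge0$, then
\[
E_k\le\frac R{t_k^p}\quad\text{for all }k\ge0,\qquad\text{where }R\coloneqq\max\Big\{t_0^pE_0,\ \frac B{\theta-p/4}\Big\}.
\]
\end{lemma}
\begin{proof}
The claim holds for $k=0$. If it holds for $k$, then
\[
t_k^pE_{k+1}\le(1-\theta\gamma_k)R+\gamma_kB\le\Big(1-\frac{p\gamma_k}4\Big)R\le\Big(1+\frac{\gamma_k}4\Big)^{-p}R=\frac{t_k^p}{t_{k+1}^p}R.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{pr:eg}}\label{app:eg}

\begin{proof}
Write $w_k'=P_\Omega(w_k)$. The variational characterizations of the two projections in \eqref{eq:scheme} give
\begin{align*}
2\lambda\inner{G_k(y_k)}{x_{k+1}-x}&\le\normq{w_k-x}-\normq{w_k-x_{k+1}}-\normq{x_{k+1}-x},\\
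2\lambda\inner{G_k(w_k')}{y_k-x_{k+1}}&\le\normq{w_k-x_{k+1}}-\normq{w_k-y_k}-\normq{y_k-x_{k+1}}.
\end{align*}
By \eqref{eq:params}, Young's inequality and $\norm{w_k'-y_k}\le\norm{w_k-y_k}$,
\[
2\lambda\inner{G_k(y_k)-G_k(w_k')}{y_k-x_{k+1}}\le\tfrac12\normq{w_k-y_k}+\normq{y_k-x_{k+1}}.
\]
Adding the three inequalities yields
\[
2\lambda\inner{G_k(y_k)}{y_k-x}\le\normq{w_k-x}-\normq{x_{k+1}-x}-\tfrac12\normq{w_k-y_k}.
\]
The claim follows because $G_k$ is $\mu\eta_k$-strongly monotone.
\end{proof}

\end{document}
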